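# Collective Graphical Models without Junction Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A collective graphical model (CGM) describes $M$ independent individuals, drawn from a graphical model on variables $V$ and seen only through counts. We show that rapid mixing of one individual can replace the junction trees on which CGM inference has relied. Our models have bounded degree, bounded domains and bounded positive potentials, but arbitrary treewidth.

First, suppose single-variable counts are observed, exactly or with log-concave noise. Let $\gamma$ be the normalized spectral gap of one individual under the worst external field on the observed variables. Once $M$ exceeds a threshold that depends on $\gamma$ but not on $|V|$, a simple Gibbs sampler has worst-case relaxation time $\Theta(|V|M/\gamma)$. For antiferromagnetic Ising models, unless NP = RP, this places the computational threshold for large populations exactly at tree uniqueness, while populations of two become hard earlier.

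Second, suppose the individual gap is bounded below under all pinnings, and arbitrary overlapping margins within cliques are observed, exactly or with Poisson noise. For data generated by the given model and $M$ at least a large constant times $\log(2|V|/\varepsilon)$, we sample the posterior with expected total variation error $\varepsilon$, in time polynomial in $|V|$ and $M$. For worst-case exact margins this is impossible unless NP = RP.

## 1 Introduction

Census tables, wildlife surveys and private data releases report how many individuals have each attribute, and withhold the individuals themselves. Sheldon and Dietterich [1] introduced CGMs to recover what such counts say about the underlying population. Their construction uses two junction trees. One, for the individual model, gives a formula for the law of the sufficient statistics. The other, for the exactly observed margins, gives moves that connect the state space. They left the mixing time open.

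A sparse model may have no junction tree with small cliques and still be easy to sample. This paper asks whether a population is easy whenever its members are, even when the population must satisfy far more exact constraints than it has members.

**Main concepts.** Suppose $M$ respondents answer $|V|$ yes/no questions, with answers following an Ising model on a 3-regular expander. Only the total for each question is published. Every junction tree has a clique of linear size, but there is an obvious Markov chain: choose a question and let two respondents exchange their answers.

Conditioning can ruin this chain. If $M=2$ and every total is one, each respondent is the mirror image of the other. Every interaction then acts twice, which can push an easy model through a phase transition. In a larger population, one respondent's changes can be offset by many different partners, so we may hope that the effect fades. A fixed-dimensional central limit theorem cannot justify this hope, because we want $M$ to stay fixed as $|V|$ grows.

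Our approach is to average the hard constraints away. We introduce auxiliary variables under which any two individuals interact with strength $O(1/M)$. Their total interaction is still of order one, but we prove that it is *almost negative semidefinite*. An interaction with this sign barely reduces the spectral gap, whatever the dimension.

**Contributions.** All results assume the boundedness conditions of Section 2.

- Theorem 1 treats single-variable counts in sufficiently large populations. It determines the worst-case relaxation time up to a constant factor, in terms of the individual gap under external fields. It also yields an approximation scheme for the likelihood.
- Theorem 2 treats overlapping, possibly non-decomposable margins. If the individual mixes rapidly under pinnings and the data come from the model, a population of logarithmic size suffices for polynomial-time sampling.
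- Theorem 3 shows that, unless NP = RP, the resulting Ising threshold is sharp, small populations can be harder, and Theorem 2 fails for worst-case data.

**Related Work.** Exact CGM inference is hard even on trees when domains and populations both grow [2]. This led to convex relaxations [2], Gaussian limits [3] and optimal transport methods [4], which approximate the posterior without a total variation guarantee in our regime. Markov bases [5] guarantee connectivity but no rate of convergence.

Gibbs measures with one conserved count are well studied [6, 7]. Here the number of conserved counts is proportional to $|V|$. The closest work concerns nonlinear exchange dynamics and their particle systems. Caputo and Sinclair [8] and Caputo and Morellini [9] obtain convergence rates for Ising models with sufficiently weak interactions. Abbaszadeh Minab et al. [10] use a particle chain with fixed site counts to sample hard-core models with prescribed marginals; those models have zero potentials and lie outside our setting. We know of no earlier theorem that transfers an arbitrary individual gap to the conditioned population.

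Several of our tools have precedents. Wang [11], following Guillin et al. [12], showed that convex mean-field interactions nearly preserve the gap of a diffusion. Lemma 1 is a discrete version, proved by the Bochner method of [13]. Our auxiliary variables are in the spirit of [14]. Lemma 4 uses the recursion of [15, 16], and Lemma 5 is a localization argument in the sense of [17]. The switches of Section 3.4 adapt the Bernoulli-part method for local limit theorems [18].

## 2 Problem Setup

The individual model is

$$p(\mathbf x)=\frac1Z\prod_{C\in\mathcal C}\phi_C(\mathbf x_C),\qquad \mathbf x\in\prod_{v\in V}\mathcal X_v .$$

We assume throughout that $2\le|\mathcal X_v|\le L$ and $1\le\phi_C\le B$, that each clique has at most $\Delta$ variables, and that each variable lies in at most $\Delta$ cliques. Cliques need not be maximal, and constant potentials are allowed. Unless stated otherwise, implied constants depend only on $L,B,\Delta$.

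A *population* is an array $\mathbf X=(x_v^a)$, with $v\in V$ and $a\in[M]$, whose prior is $P=p^{\otimes M}$. Its *column* $\mathbf X_v=(x_v^a)_a$ has count table $\mathbf n_v$. We write $\pi$ for the posterior of $\mathbf X$ given observations $\mathbf y$. A sample from $\pi$ supplies all the sufficient statistics needed for an EM step.

**Spectral gaps.** For a distribution $\mu$ on a product space with coordinates $e$, put

$$\mathcal E_\mu(f)=\sum_e \mathbb E_\mu\operatorname{Var}(f\mid x_{-e}).$$

Let $\operatorname{gap}(\mu)$ be the largest $\gamma\le1$ such that $\gamma\operatorname{Var}_\mu f\le\mathcal E_\mu(f)$ for all $f$. The *relaxation time* of a random-scan Gibbs sampler is the least $t$ such that, for all $f$, $\operatorname{Var}f$ is at most $t$ times the expected conditional variance in one update. A *pinning* of $\mu$ conditions on the values of a possibly empty set of coordinates.

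We use three standard facts.

- **(F1)** The gap of a product is the least gap of its factors. In particular, independent coordinates have gap one.
- **(F2)** Reweighting $\mu$ by a function with values in $[1/K,K]$ changes variances and expected conditional variances by a factor of at most $K^2$.
- **(F3)** A random-scan Gibbs sampler with relaxation time $t$, started at $x$, is within total variation distance $\varepsilon$ of $\mu$ after $\lceil t\log(1/(\varepsilon\mu(x)))\rceil$ steps.

**Single-variable observations.** Fix a set $V_0\subseteq V$ of observed variables. The likelihood is

$$p(\mathbf y\mid\mathbf X)=\prod_{v\in V_0}G_v(\mathbf n_v),\qquad G_v(\mathbf n)=\prod_{i\in\mathcal X_v}g_{v,i}(n(i)). \tag{1}$$

Each $g=g_{v,i}\ge0$ is *log-concave* on $\{0,\dots,M\}$: its support is an interval and $g(n)^2\ge g(n-1)g(n+1)$. This includes exact counts, interval censoring, and Poisson, Gaussian and Laplace noise. We assume $p(\mathbf y)>0$, and set $G_v=1$ for $v\notin V_0$.

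For positive functions $h_v$, define

$$p_h(\mathbf x)\propto p(\mathbf x)\prod_{v\in V_0}h_v(x_v),\qquad \gamma=\inf_h\operatorname{gap}(p_h). \tag{2}$$

## 3 Inference

The *pair sampler* chooses a variable $v$ and two distinct individuals $a,b$ uniformly. It then redraws $(x_v^a,x_v^b)$ from its conditional law under $\pi$. Each step takes $O(1)$ arithmetic operations. If $\mathbf n_v$ is observed exactly, the step is a possible swap, which acts on the complete table as a degree-two move of [1] with unit length.

**Theorem 1.** *There is $K=K(L,B,\Delta)$ such that, if $M\ge K\gamma^{-2}\log(2/\gamma)$, then for all observations of the form (1) the pair sampler has relaxation time at most*

$$K|V|M/\gamma .$$

*Conversely, for every $M\ge2$, some exact counts on $V_0$ give relaxation time at least $|V|(M-1)/(2\gamma)$.*

For the second theorem, let $\mathcal D$ be any collection of subsets of cliques. The data $\mathbf y$ are either the exact tables $(\mathbf n_D)_{D\in\mathcal D}$, or an independent $\operatorname{Poisson}(\alpha n+\lambda_0)$ report of each entry $n$ of those tables.

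**Theorem 2.** *Fix $L,B,\Delta$, $\gamma_0>0$, $\alpha>0$ and $\lambda_0\ge0$. There are a constant $K$ and a randomized algorithm with the following property. Suppose every pinning of $p$ has gap at least $\gamma_0$, and $M\ge K\log(2|V|/\varepsilon)$ with $0<\varepsilon<1$. Given $p$, $M$ and $\mathbf y$, the algorithm runs in time polynomial in $|V|$ and $M$. The law $\hat\pi$ of its output satisfies*

$$\mathbb E_{\mathbf y}\|\hat\pi-\pi\|_{\rm TV}\le\varepsilon,$$

*where $\mathbf y$ is generated from $P$ and the observation model.*

### 3.1 From one individual to many

Let $\rho$ be a positive distribution on a product of sets of size $O(1)$, with coordinates partitioned into *groups*. Write $\xi^{e,s}$ for the point $\xi$ with coordinate $e$ set to $s$. For $e,e'$ in different groups, define the cross-ratio

$$\Lambda_{ee'}(s,t)=\frac{\rho(\xi)\,\rho(\xi^{e,s;\,e',t})}{\rho(\xi^{e,s})\,\rho(\xi^{e',t})}.$$

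Let $\mathbf Q_\xi$ be the symmetric matrix indexed by pairs $(e,s)$, with entries $\Lambda_{ee'}(s,t)-1$ across groups and zero within groups.

**Lemma 1.** *Suppose that, for every $\xi$:*

1. *the conditional law of each group given the others has gap at least $\gamma'$;*
2. *$\mathbf Q_\xi$ has entries $O(1/M)$, with $O(M)$ nonzero entries per row;*
3. *the largest eigenvalue of $\mathbf Q_\xi$ is at most $\delta$, where $\delta\ge0$.*

*Then $\operatorname{gap}(\rho)\ge\gamma'-O(\delta+1/M)$, with a constant depending only on the implied constants above.*

*Proof.* We may assume $M$ is large. Let $D_eF=F-\mathbb E[F\mid\xi_{-e}]$ and $\mathcal L=\sum_eD_e$, so that $\langle F,\mathcal LF\rangle=\mathcal E_\rho(F)$. By condition 1, the sum of the $D_e$ over one group has spectrum in $\{0\}\cup[\gamma',\infty)$. Hence

$$\|\mathcal LF\|^2\ge\gamma'\mathcal E_\rho(F)+{\sum}'\langle D_eF,D_{e'}F\rangle, \tag{3}$$

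where $\sum'$ runs over ordered pairs in different groups. Put

$$q_e(s)=\rho(\xi_e=s\mid\xi_{-e}),\qquad z_{e,s}=q_e(s)\big(F(\xi^{e,s})-F(\xi)\big).$$

Then $D_eF=-\sum_sz_{e,s}$ and $\mathbb E|z|^2\le2\mathcal E_\rho(F)$.

Fix $e,e'$ and all the other coordinates. Write the conditional law of the pair as $\mu(s)\mu'(t)\kappa(s,t)$, where $\mu,\mu'$ are its marginals. We claim that

$$\mathbb E\sum_{s,t}\kappa(s,t)z_{e,s}z_{e',t}\ge0. \tag{4}$$

The term with current values $(s_0,t_0)$ and new values $(s_1,t_1)$ is

$$\mu(s_0)\mu(s_1)\mu'(t_0)\mu'(t_1)\prod_{i,j\in\{0,1\}}\kappa(s_i,t_j)\cdot(F_{10}-F_{00})(F_{01}-F_{00}),$$

where $F_{ij}=F(s_i,t_j)$. The weight is unchanged by $s_0\leftrightarrow s_1$ and by $t_0\leftrightarrow t_1$. Summing the product of differences over these four symmetries gives $(F_{00}-F_{10}-F_{01}+F_{11})^2$. This proves (4).

The same pair law is proportional to $q_e(s)q_{e'}(t)\Lambda(s,t)$. Let a dot denote averaging against $q_e$ or $q_{e'}$, and put $Q=\Lambda-1$. Then

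$$\kappa(s,t)=\frac{\Lambda(s,t)\Lambda(\cdot,\cdot)}{\Lambda(s,\cdot)\Lambda(\cdot,t)}=1+Q(s,t)-Q(s,\cdot)-Q(\cdot,t)+Q(\cdot,\cdot)+O(M^{-2}),$$

with no error when this block of $\mathbf Q_\xi$ vanishes. Set $\tilde z_{e,s}=z_{e,s}-q_e(s)\sum_{s'}z_{e,s'}$. Conditions 2 and 3 give

$${\sum}'\sum_{s,t}(\kappa(s,t)-1)z_{e,s}z_{e',t}=\tilde z^{\mathsf T}\mathbf Q_\xi\tilde z+O(1/M)|z|^2\le O(\delta+1/M)|z|^2 .$$

Take expectations and use (4). The last sum in (3) is then at least $-O(\delta+1/M)\mathcal E_\rho(F)$. The kernel of $\mathcal L$ consists of the constants, so applying (3) to eigenfunctions completes the proof. $\square$

### 3.2 A single column

A *column law* is a distribution on $\mathcal X_v^M$ of the form

$$\nu(x_1,\dots,x_M)\propto G(\mathbf n)\prod_aA_a(x_a),$$

where $G$ is as in (1) and the *weight vectors* $A_a$ are nonnegative. It is *regular* if their entries are bounded above and below by positive constants, and only $O(1)$ distinct vectors occur.

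**Lemma 2.** *In a column law, let $I$ be a set of $N\ge2$ individuals with the same weight vector. For distinct $a,b\in I$ and any function $u$,*

$$-\frac{\operatorname{Var}u(x_a)}{N-1}\le\operatorname{Cov}(u(x_a),u(x_b))\le0 .$$

*The number $Y$ of members of $I$ in a given state satisfies $\Pr(|Y-\mathbb EY|\ge t)\le2e^{-2t^2/N}$.*

*Proof.* The lower bound follows from $\operatorname{Var}\sum_{a\in I}u(x_a)\ge0$.

If $n(i)>n'(i)$ and $n(j)<n'(j)$, log-concavity gives

$$G(\mathbf n-\mathbf 1_i+\mathbf 1_j)\,G(\mathbf n'+\mathbf 1_i-\mathbf 1_j)\ge G(\mathbf n)G(\mathbf n'). \tag{5}$$

Thus $\log G$ is M-concave on tables with total $M$. We use two results of Brändén and Huh [19, Theorem 3.14 and Corollary 2.11]. For such $G$, the polynomial $\Phi(\mathbf t)=\sum_{|\mathbf n|=M}G(\mathbf n)\mathbf t^{\mathbf n}/\mathbf n!$ is Lorentzian. Derivatives in nonnegative directions preserve this property.

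Consequently the Hessian $H$ of the quadratic $\prod_{c\ne a,b}\partial_{A_c}\Phi$ has at most one positive eigenvalue. With $A=A_a=A_b$, the law of $(x_a,x_b)$ is proportional to $A(i)H_{ij}A(j)$. Since $H(A,A)>0$, we have $H(Au,Au)H(A,A)\le H(Au,A)^2$. This is the upper bound.

For the tail bound, reveal the indicators of the given state one at a time. Each conditioning only changes a weight vector, so the covariance bounds continue to hold. Let $J$ be the next indicator, and $Y'$ the sum of the unrevealed indicators, including $J$. Conditionally, $0\le\operatorname{Cov}(Y',J)\le\operatorname{Var}J$. The two possible conditional means of $Y'$ therefore differ by at most one, and the Azuma–Hoeffding inequality applies. $\square$

The next lemma is the central estimate. It is uniform in $G$, so some counts may be tiny while others are of order $M$. Put $\eta_M=\sqrt{(\log M)/M}$.

**Lemma 3.** *For a regular column law with $M\ge2$, and functions $u_a=u_a(x_a)$,*

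$$|\operatorname{Cov}(u_a,u_b)|\le O(1/M)\sqrt{\operatorname{Var}u_a\operatorname{Var}u_b}\quad(a\ne b), \tag{6}$$

$$\sum_{a\ne b}\operatorname{Cov}(u_a,u_b)\le O(\eta_M)\sum_a\operatorname{Var}u_a . \tag{7}$$

*Proof.* For bounded $M$, use Cauchy–Schwarz. Otherwise, divide every weight vector by the most frequent one, and absorb that vector into $G$. Now a set $I$ of $\Omega(M)$ individuals has vector $\mathbf 1$.

For $|S|\le2$, let $\nu_S$ be the law obtained by replacing $A_a$ with $\mathbf 1$ for $a\in S$. Under $\nu_S$, the members of $I\cup S$ are exchangeable. Let $\mu_S$ be their common marginal, and for two distinct such members put

$$\Gamma_S(u,u')=-\operatorname{Cov}_{\nu_S}(u(x_a),u'(x_b)).$$

The laws $\nu_S$ have bounded densities with respect to one another. Hence all the $\mu_S$, and all one-individual marginals of $\nu$, agree up to constant factors. Write $\|u\|^2=\mu_\emptyset(u^2)$. By Lemma 2, $\Gamma_S$ is positive semidefinite and

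$$|\Gamma_S(u,u')|\le O(1/M)\|u\|\|u'\|. \tag{8}$$

We first show that these objects barely depend on $S$:

$$|\mu_S(u)-\mu_\emptyset(u)|\le O(1/M)\|u\|,\qquad |(\Gamma_S-\Gamma_\emptyset)(u,u')|\le O(\eta_M/M)\|u\|\|u'\|. \tag{9}$$

It suffices to compare $S$ with $S'=S\setminus\{c\}$, where $c\in S\setminus I$. Work under $\nu_S$ and write $\mu=\mu_S$. The density of $\nu_{S'}$ is $1+w(x_c)$, where $w=A_c/\mu(A_c)-1$ is bounded and centered. So $\mu_{S'}(u)-\mu(u)=-\Gamma_S(u,w)$, which gives the first estimate.

For the second, bilinearity lets us take $u=\mathbf 1_i-\mu(i)$ and $u'=\mathbf 1_j-\mu(j)$. For distinct $a,b\in I$,

$$\Gamma_{S'}(u,u')=\Gamma_S(u,u')+\Gamma_S(u,w)\Gamma_S(u',w)-T,\qquad T=\mathbb E[u(x_a)u'(x_b)w(x_c)].$$

By (8), it remains to prove $|T|\le O(\eta_M/M)\sqrt{\mu(i)\mu(j)}$. There are two cases.

*Case $\mu(i)\mu(j)\le M^{-4}$.* We have $\Gamma_S(\mathbf 1_i,\mathbf 1_i)\le\mu(i)^2$, so semidefiniteness gives $|\Gamma_S(\mathbf 1_i,\mathbf 1_j)|\le\mu(i)\mu(j)$. Thus $\Pr(x_a=i,x_b=j)\le2\mu(i)\mu(j)$. It follows that $|T|=O(\mu(i)\mu(j))$, which is enough.

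*Case $\mu(i)\mu(j)>M^{-4}$.* Let $\bar u,\bar u',\bar w$ be the averages of the three functions over disjoint subsets of $I$, each of size $N=\lfloor|I|/3\rfloor$. Exchangeability gives $T=\mathbb E[\bar u\bar u'\bar w]$. By Lemma 2, $\mathbb E\bar u^2\le\mu(i)/N$ and $\mathbb E\bar u'^2\le\mu(j)/N$. The same lemma gives $|\bar w|=O(\eta_M)$ outside an event of probability $O(M^{-4})$. By Cauchy–Schwarz,

$$|T|\le O(\eta_M/M)\sqrt{\mu(i)\mu(j)}+O(M^{-4}),$$

which is again enough. This proves (9).

Now center each $u_a$ under $\nu$, so that $\|u_a\|^2=\Theta(\operatorname{Var}u_a)$. For $S=\{a,b\}$, write $[f,f']=\mu_S(f)\mu_S(f')-\Gamma_S(f,f')$. Restoring the two weight vectors gives

$$\operatorname{Cov}_\nu(u_a,u_b)=\frac{[A_au_a,A_bu_b]}{[A_a,A_b]}.$$

Centering means that $[A_au_a,A_b]=0$. By (8), $\mu_S(A_au_a)=O(\|u_a\|/M)$, and likewise for $b$. Put $f_a=A_au_a/\mu_\emptyset(A_a)$. Then (8) and (9) give

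$$\operatorname{Cov}_\nu(u_a,u_b)=-\Gamma_\emptyset(f_a,f_b)+O(\eta_M/M)\|u_a\|\|u_b\|.$$

This implies (6). Summed over $a\ne b$, the main terms equal

$$-\Gamma_\emptyset\Big(\sum_af_a,\sum_af_a\Big)+\sum_a\Gamma_\emptyset(f_a,f_a)\le O(1/M)\sum_a\|u_a\|^2 .$$

The errors sum to $O(\eta_M)\sum_a\|u_a\|^2$, proving (7). $\square$

**Lemma 4.** *For a regular column law with $M\ge2$,*

$$\operatorname{Var}f\le O(1/M)\sum_{a<b}\mathbb E\operatorname{Var}(f\mid x_{-\{a,b\}}).$$

*Proof.* Let $t_m$ be the supremum of the pair sampler's relaxation time over column laws on $m$ individuals with the given regularity constants. We must show $t_M=O(M)$.

First, $t_m$ is finite for each fixed $m\ge2$. By (F2), we may take all weight vectors to be $\mathbf 1$. Fix a mode $x^*$. By (5), any other table in the support can be moved one unit toward the table of $x^*$ without decreasing $G$. So every point of the support reaches $x^*$ by at most $m$ single changes followed by at most $m$ swaps, with nondecreasing probability along the way.

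Apply Cauchy–Schwarz along these paths to $\operatorname{Var}f\le\sum_x\nu(x)(f(x)-f(x^*))^2$. Each step $y\to y'$ changes only some pair $a,b$, and satisfies

$$\min(\nu(y),\nu(y'))\,(f(y)-f(y'))^2\le2\,\mathbb E\operatorname{Var}(f\mid x_{-\{a,b\}}).$$

There are at most $L^m$ paths, so this bounds $t_m$ independently of $G$.

For large $m$, put $u_c=\mathbb E[f\mid x_c]$. Since $\sum_c\operatorname{Var}u_c=\operatorname{Cov}(f,\sum_cu_c)$, Cauchy–Schwarz and (7) give $\sum_c\operatorname{Var}u_c\le(1+O(\eta_m))\operatorname{Var}f$. Therefore

$$(m-1-O(\eta_m))\operatorname{Var}f\le\sum_c\mathbb E\operatorname{Var}(f\mid x_c).$$

Conditioning on $x_c$ leaves a regular column law on $m-1$ individuals. Applying the definition of $t_{m-1}$ and averaging over $c$, we obtain

$$\frac{t_m}{m}\le\big(1+O(\eta_m/m)\big)\frac{t_{m-1}}{m-1}.$$

The series $\sum_m\eta_m/m$ converges, and the result follows. $\square$

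### 3.3 Single-variable counts

*Proof of Theorem 1.*

**Auxiliary variables.** Let $k_v(s,i)=(1-\omega)I\{s=i\}+\omega/|\mathcal X_v|$. As $\omega\to0$, the inverse of this matrix tends to the identity. For a small constant $\omega>0$, the function $w_C=(\bigotimes_{v\in C}k_v^{-1})\phi_C$ therefore takes values in $[1/2,2B]$, and

$$\phi_C(\mathbf x_C)=\sum_{\xi_C\in\mathcal X_C}w_C(\xi_C)\prod_{v\in C}k_v(\xi_{C,v},x_v).$$

Give individual $a$ one variable $\xi^a_C$ per clique, and put $A_v^a(i)=\prod_{C\ni v}k_v(\xi_{C,v}^a,i)$. The distribution

$$\Pr(\mathbf X,\xi)\propto\prod_{a,C}w_C(\xi_C^a)\prod_v\Big(G_v(\mathbf n_v)\prod_aA_v^a(x_v^a)\Big) \tag{10}$$

has $\mathbf X$-marginal $\pi$. Given $\xi$, the columns are independent, with regular column laws $\nu_v$. The $\xi$-marginal $\rho$ is positive everywhere. We apply Lemma 1 to $\rho$, with one group per individual.

**The gap of one individual.** Summing (10) over column $v$ gives an expression linear in $A_v^a$, say $\sum_ih_v(i)A_v^a(i)$. The vector $h_v\ge0$ is nonzero, depends only on the other individuals, and is constant if $v\notin V_0$. So the conditional law of $\xi^a$ is the law of the auxiliary variables of a single individual drawn from $p_h$. By continuity, we may assume $h>0$.

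Consider that single individual $(\mathbf x,\xi)$ and a function $F(\xi)$. Write $\bar F=\mathbb E[F\mid\mathbf x]$, and let $\mathcal E(F)$ refer to the marginal law of $\xi$. Given $\mathbf x$, the $\xi_C$ are independent, so (F1) gives

$$\mathbb E\operatorname{Var}(F\mid\mathbf x)\le\sum_C\mathbb E\operatorname{Var}(F\mid\mathbf x,\xi_{-C})\le\mathcal E(F).$$

Let $F_v=\mathbb E[F\mid(\xi_C)_{C\not\ni v}]$. Since $\mathbb E[F_v\mid\mathbf x]$ does not depend on $x_v$,

$$\mathbb E\operatorname{Var}(\bar F\mid\mathbf x_{-v})\le\mathbb E(F-F_v)^2\le O(1)\sum_{C\ni v}\mathbb E\operatorname{Var}(F\mid\xi_{-C}).$$

The last step uses (F1) and (F2): given the other auxiliary variables, $(\xi_C)_{C\ni v}$ is uniform up to constant factors. Summing over $v$ and using (2), we get $\operatorname{Var}\bar F\le O(1/\gamma)\mathcal E(F)$. Thus condition 1 holds with $\gamma'=\Omega(\gamma)$.

**The interaction.** Return to the population and fix $\xi$. For $e=(a,C)$, $s\in\mathcal X_C$ and $v\in C$, let $u_{e,s,v}(x_v^a)$ be $k_v(s_v,x_v^a)/k_v(\xi^a_{C,v},x_v^a)$, rescaled to have $\nu_v$-mean one. These functions are bounded. Their product $U_{e,s}=\prod_{v\in C}u_{e,s,v}$ is the density of the law of $\mathbf X$ given $\xi^{e,s}$, relative to its law given $\xi$.

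For $e'=(b,C')$ with $b\ne a$, formula (10) gives

$$\Lambda_{ee'}(s,t)=\mathbb E[U_{e,s}U_{e',t}\mid\xi]=\prod_{v\in C\cap C'}\big(1+\operatorname{Cov}_{\nu_v}(u_{e,s,v},u_{e',t,v})\big). \tag{11}$$

By (6), condition 2 holds, and $\Lambda-1$ equals the sum of these covariances up to $O(M^{-2})$. For a vector $z$, put $u_v^a=\sum_{C\ni v}\sum_sz_{(a,C),s}\,u_{(a,C),s,v}$. Then (7) gives

$$z^{\mathsf T}\mathbf Q_\xi z=\sum_v\sum_{a\ne b}\operatorname{Cov}_{\nu_v}(u_v^a,u_v^b)+O(1/M)|z|^2\le O(\eta_M)|z|^2 .$$

By Lemma 1, $\operatorname{gap}(\rho)\ge\Omega(\gamma)-O(\eta_M)$. Under the assumption on $M$, this is $\Omega(\gamma)$.

**Removing the auxiliary variables.** Given $f(\mathbf X)$, put $F=\mathbb E[f\mid\xi]$ and $\mathcal V_v=\mathbb E\operatorname{Var}(f\mid\xi,\mathbf X_{-v})$. By (F1), $\mathbb E\operatorname{Var}(f\mid\xi)\le\sum_v\mathcal V_v$. Also

$$F(\xi^{e,s})-F(\xi)=\operatorname{Cov}(f,U_{e,s}\mid\xi).$$

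Fix $C$ and $s$. The $M$ functions $U_{(a,C),s}$ depend only on the columns $\mathbf X_C$. By (6) and (11), their covariance matrix has norm $O(1)$. Hence

$$\mathbb E\sum_a\big(F(\xi^{(a,C),s})-F(\xi)\big)^2\le O(1)\,\mathbb E\operatorname{Var}\big(\mathbb E[f\mid\xi,\mathbf X_C]\,\big|\,\xi\big)\le O(1)\sum_{v\in C}\mathcal V_v,$$

where the last step uses (F1) and Jensen's inequality. Summing over $C$ and $s$ gives $\mathcal E_\rho(F)\le O(1)\sum_v\mathcal V_v$, and so $\operatorname{Var}_\pi f\le O(1/\gamma)\sum_v\mathcal V_v$.

Apply Lemma 4 to each $\mathcal V_v$. Dropping the conditioning on $\xi$ can only increase an expected conditional variance, so

$$\operatorname{Var}_\pi f\le\frac{O(1)}{\gamma M}\sum_v\sum_{a<b}\mathbb E_\pi\operatorname{Var}\big(f\mid\text{all entries except }x_v^a,x_v^b\big).$$

There are $|V|\binom M2$ terms, which proves the upper bound.

**The lower bound.** Draw $\mathbf X$ from $p_h^{\otimes M}$ and let $\mathbf n$ be its counts on $V_0$. The conditional law given $\mathbf n$ does not depend on $h$. Let $f$ be a function of the first individual. By exchangeability, $\mathbb E[f\mid\mathbf n]$ is the conditional mean of the population average of $f$, so its variance is at most $\operatorname{Var}_{p_h}(f)/M$.

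Only updates involving the first individual can change $f$. If $t^*$ is the largest relaxation time over $\mathbf n$, then

$$(1-1/M)\operatorname{Var}_{p_h}f\le\mathbb E\operatorname{Var}(f\mid\mathbf n)\le t^*\frac{2}{|V|M}\,\mathcal E_{p_h}(f).$$

Optimizing over $f$ and $h$ finishes the proof. $\square$

**Corollary 1.** *Under the assumption on $M$ in Theorem 1, the posterior for (1) can be sampled within total variation distance $\varepsilon$ in $O(\gamma^{-1}|V|M(|V|M+\log(1/\varepsilon)))$ steps. For rational inputs, $p(\mathbf y)$ can be estimated within relative error $\varepsilon$, with probability at least $3/4$, in time polynomial in the input length, $M$ and $1/\varepsilon$.*

*Proof.* Maximize each $G_v$ by dynamic programming, and start from any population with those counts. Its posterior probability is at least $e^{-O(|V|M)}$, so (F3) gives the first claim. Note that $1/\gamma=O(\sqrt M)$.

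For the second claim we use a telescoping product [20]. Scale each $g=g_{v,i}$ to have maximum one, and let $\theta=M/(M+1)$. Moving outward from a mode, the successive ratios of $g$ are nonincreasing and at most one, where we read $0/0$ as $0$. Define $g^{(s)}$ to equal one at that mode, with every ratio below $\theta^s$ raised to $\theta^s$. Then $g^{(s)}$ is log-concave, $g^{(0)}=1$, and $e^{-1}\le g^{(s+1)}/g^{(s)}\le1$.

Increase $s$ for one factor at a time. Each ratio of consecutive likelihoods is the posterior mean of a function with values in $[e^{-1},1]$, which we estimate by sampling. Once $\theta^s$ is below all the positive ratios, $0\le\prod g^{(s)}-\prod g\le\theta^s$. Since $\log(1/p(\mathbf y))$ is polynomially bounded, polynomially many stages suffice. $\square$

### 3.4 Overlapping margins

When margins overlap, the constraints no longer separate into columns, and we need another way to average them out. In this section, constants may also depend on $\gamma_0,\alpha,\lambda_0$. We first show that the hypothesis of Theorem 2 survives small local perturbations.

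**Lemma 5.** *Let $\mu$ be positive on a product of sets of size $O(1)$, with gap at least $\gamma_0$ under every pinning. Let $\tilde\mu\propto\mu\exp(\sum_jf_j)$, where $|f_j|\le\delta$, each $f_j$ depends on $O(1)$ coordinates, and each coordinate affects $O(1)$ of them. Then $\operatorname{gap}(\tilde\mu)\ge\gamma_0-O(\delta)$.*

*Proof.* Up to an additive constant, $\sum_jf_j=\sum_E\delta_E\mathbf 1_E$ with $0\le\delta_E\le2\delta$. Here each event $E$ fixes $O(1)$ coordinates, and each coordinate occurs in $O(1)$ events. Let $\mu_t\propto\mu\exp(t\sum_jf_j)$, and let $\gamma(t)$ be the least gap of a pinning of $\mu_t$. This function is positive and continuous.

Let $\nu$ be a pinning of $\mu_t$, and discard events with $\nu(E)=0$. Given $f$, put $c_E=\mathbb E_\nu[f\mid E]-\mathbb E_\nu f$ and $\Sigma=\sum_Ec_E^2\nu(E)$. Then

$$\Sigma=\operatorname{Cov}_\nu\Big(f,\sum_Ec_E\mathbf 1_E\Big),\qquad\mathcal E_\nu\Big(\sum_Ec_E\mathbf 1_E\Big)=O(\Sigma),$$

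the latter by bounded overlap. Cauchy–Schwarz gives $\Sigma\le O(1/\gamma(t))\operatorname{Var}_\nu f$.

Keep the system fixed and let $s\downarrow0$. Up to a pointwise factor $1+o(s)$, the same pinning of $\mu_{t+s}$ is

$$\nu'\propto\nu+s\sum_E\delta_E\,\nu(E)\,\nu(\cdot\mid E).$$

Every component of this mixture is a pinning of $\mu_t$. The form $\mathcal E_\nu(f)$ is concave in $\nu$, so the law of total variance gives

$$\operatorname{Var}_{\nu'}f\le\gamma(t)^{-1}\mathcal E_{\nu'}(f)+2\delta s\Sigma .$$

Together with (F2), this shows $\gamma(t+s)\ge\gamma(t)-O(\delta)s-o(s)$. The lower right derivative of the continuous function $\gamma(t)$ is thus at least $-O(\delta)$ on $[0,1)$, which proves the lemma. $\square$

*Proof of Theorem 2.* We begin with exact tables.

**Switches.** Designate a state $0$ for every variable. A *feature* $j=(S,s)$ consists of a nonempty subset $S$ of an observed margin and a setting $s\in\mathcal X_S$ with no zero entry. Let $T_j$ count the individuals with $\mathbf x_S=s$. By inclusion–exclusion, observing the tables is equivalent to observing values $T_j=t_j$ for all $j$. There are $O(|V|)$ features.

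Let $S^+$ be the union of the cliques meeting $S$. Greedily color the features with $O(1)$ colors, so that features of the same color have disjoint sets $S^+$. Divide the population into $m=\Theta(M)$ *teams* of size $O(1)$. Each team reserves $2^{\Delta-1}$ separate members for each color. Leftover individuals join the last team.

For $U\subseteq S$, let $s^U$ be the pattern on $S^+$ that equals $s$ on $U$ and zero elsewhere. In each team, assign to $j$ an ordered list of $2^{|S|-1}$ members of its color. The team's *switch* for $j$ is:

- *on* if these members display, in a fixed order, the patterns $s^U$ with $|S\setminus U|$ even;
- *off* if they display, in a fixed order, those with $|S\setminus U|$ odd.

In either case the switch is *live*. Turning a switch from off to on has three properties.

First, it leaves every other switch unchanged, since different switches use disjoint entries of $\mathbf X$.

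Second, it increases $T_j$ by one and preserves every other feature count. To see this, consider a feature $(S',s')$. If $S'$ misses $S$, nothing changes. Otherwise $S'\subseteq S^+$, and $s^U$ has this feature exactly when $S'\subseteq U$ and $s'=s_{S'}$. The sum of $(-1)^{|S\setminus U|}$ over such $U$ is one if $(S',s')=j$, and zero otherwise.

Third, it multiplies $P(\mathbf X)$ by a number depending only on $j$, because all affected cliques lie in $S^+$. Write this number as $\theta_j/(1-\theta_j)$. It is a product of $O(1)$ ratios of potentials, so $\theta_j$ is bounded away from $0$ and $1$.

**Softening the constraints.** Let $R_j$ count the live switches for $j$, and let $N_j$ be $T_j$ minus the number of them that are on. Both are unchanged by toggling switches. Under $P$, conditionally on the orbit of $\mathbf X$ under toggling, the live switches are independent and are on with probabilities $\theta_j$. Define

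$$\rho(\mathbf X)=\frac{P(\mathbf X)}{P(T=t)}\prod_j\operatorname{Bin}(t_j-N_j;\,R_j,\theta_j), \tag{12}$$

where $\operatorname{Bin}$ is the binomial mass function. Then $\rho$ and $\pi$ give each orbit the same probability. A sample from $\rho$ becomes a sample from $\pi$ after the following *repair*: for each $j$, turn on a uniformly random set of $t_j-N_j$ live switches, and turn off the rest.

Put $u_j=R_j/m$ and $\ell_j=(t_j-N_j-\theta_jR_j)/m$. Every local pattern has probability $\Omega(1)$ under $p$, so each switch is live with probability at least some constant $3c_0>0$. Let $\tau>0$ be a small constant, chosen below. Implied constants do not depend on $\tau$ unless they carry it as a subscript. Define

$$\mathcal G=\{u_j\ge c_0,\ |\ell_j|\le c_0\tau\ \ \forall j\},\qquad\mathcal G^\circ=\{u_j\ge2c_0,\ |\ell_j|\le c_0\tau/2\ \ \forall j\}.$$

Suppose $\mathbf y$ comes from the model and then $\mathbf X\sim\rho$. By (12), $\mathbf X$ has law $P$, and given $\mathbf X$ each $t_j-N_j$ is binomial. Hoeffding's inequality gives

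$$\mathbb E_{\mathbf y}\,b(\mathbf y)\le O(|V|)\,e^{-\Omega_\tau(M)},\qquad\text{where }b(\mathbf y)=1-\rho(\mathcal G^\circ). \tag{13}$$

On $\mathcal G$, Stirling's formula gives the exact representation

$$\rho\propto P\exp\sum_j\big(-m\,u_jI_j(\ell_j/u_j)+r_j(u_j,\ell_j)\big). \tag{14}$$

Here $I_j(z)$ is the relative entropy of Bernoulli$(\theta_j+z)$ from Bernoulli$(\theta_j)$, and

$$r_j(u,\ell)=\tfrac12\log\frac{u}{u'u''}+\psi(mu)-\psi(mu')-\psi(mu''),$$

with $u'=\theta_ju+\ell$, $u''=u-u'$ and $\psi(z)=\log\Gamma(z+1)-(z+\frac12)\log z+z$. By Binet's formula, $\psi^{(k)}(z)=O(z^{-k})$ for $0\le k\le3$ and $z\ge1$. So for small $\tau$ and large $m$, the function $r_j$ and its first three derivatives are $O(1)$ on $c_0/2\le u\le1$, $|\ell|\le2c_0\tau$.

**Poisson observations.** In this case let $j$ range over table cells, let each individual be a team, and take $\rho=\pi$ and $m=M$. No repair is needed. Set $u_j=y_j/M$ and $\ell_j=(\alpha n_j+\lambda_0-y_j)/M$. Then (14) holds with $I_j(z)=z-\log(1+z)$ and $r_j=0$. Choose $c_0$ so that every cell has probability at least $3c_0/\alpha$. Chernoff bounds then give (13).

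The rest of the proof covers both cases. In both, $m(u_j,\ell_j)$ is a constant plus a sum over teams of bounded functions. These involve only $O(1)$ variables, and each variable affects $O(1)$ indices $j$.

**Flattening the penalties.** Outside $\mathcal G$, the likelihood may pull strongly on an individual, so we modify it there. Fix two $C^3$ piecewise polynomial functions:

- $\chi:\mathbb R\to[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$;
- $\sigma$, with $\sigma(u)=u$ for $u\ge c_0$, and $c_0/2\le\sigma(u)\le c_0$ for $0\le u\le c_0$.

Define $\tilde I_j$ by $\tilde I_j(0)=\tilde I_j'(0)=0$ and $\tilde I_j''(z)=\chi(z/\tau)I_j''(z)$. Put $J_j(u,\ell)=u\tilde I_j(\ell/u)$ and

$$W_j(u,\ell)=J_j(\sigma(u),\ell)-\frac1m\chi\Big(\frac{\ell}{c_0\tau}\Big)r_j(\sigma(u),\ell),\qquad\tilde\rho\propto P\exp\Big(-m\sum_jW_j(u_j,\ell_j)\Big).$$

Products with $\chi$ are taken to be zero outside its support. The law $\tilde\rho$ is positive everywhere and is proportional to $\rho$ on $\mathcal G$.

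With $z=\ell/u$, direct differentiation gives

$$\partial_\ell J_j=\tilde I_j'(z)=O(\tau),\qquad\partial_uJ_j=-\int_0^zs\tilde I_j''(s)\,ds=O(\tau^2),\qquad\nabla^2J_j=\frac{\tilde I_j''(z)}u\begin{pmatrix}z^2&-z\\-z&1\end{pmatrix}.$$

This Hessian is positive semidefinite and vanishes for $|z|\ge2\tau$. After composition with $\sigma$, the only possibly negative contribution is $\sigma''\partial_uJ_j=O(\tau^2)$. For $m$ large in terms of $\tau$, we therefore have

$$|\nabla W_j|=O(\tau),\qquad\lambda_{\min}(\nabla^2W_j)\ge-O(\tau),\qquad|\nabla^2W_j|=O(1),\qquad|\nabla^3W_j|=O_\tau(1). \tag{15}$$

These bounds hold for all $\ell$, with $0\le u\le1$ in the exact case and $u\ge0$ in the Poisson case.

**The flattened law mixes.** Apply Lemma 1 to $\tilde\rho$, with the entries $x_v^a$ as coordinates and the teams as groups. When the other teams are fixed, each $mW_j$ is a local function of one team with oscillation $O(\tau)$. By (F1) and Lemma 5, condition 1 holds with $\gamma'=\gamma_0-O(\tau)$.

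Let $d_{j,e,s}$ be the change in $m(u_j,\ell_j)$ when entry $e$ is set to $s$. Changes in different teams add, so Taylor's theorem gives

$$\Lambda_{ee'}(s,t)-1=-\frac1m\sum_jd_{j,e,s}^{\mathsf T}\,\nabla^2W_j\,d_{j,e',t}+O_\tau(m^{-2}).$$

The left side is zero unless some $j$ is affected by both entries. This proves condition 2, with a constant independent of $\tau$ once $m$ is large.

For a vector $z$, put $\zeta_j=\sum_{e,s}z_{e,s}d_{j,e,s}$. By Cauchy–Schwarz, $\sum_j|\zeta_j|^2\le O(m)|z|^2$. Including pairs within a team changes the quadratic form by $O(1/m)|z|^2$. Hence, by (15),

$$z^{\mathsf T}\mathbf Qz=-\frac1m\sum_j\zeta_j^{\mathsf T}\nabla^2W_j\,\zeta_j+O_\tau(1/m)|z|^2\le\big(O(\tau)+O_\tau(1/m)\big)|z|^2 .$$

Choose $\tau$ small, and then $m$ large. Lemma 1 gives $\operatorname{gap}(\tilde\rho)\ge\gamma_0/2$ for every $\mathbf y$.

**The flattened law is accurate.** The gap itself prevents flattening from creating much mass outside $\mathcal G$. For large $m$, changing one entry of a point in $\mathcal G^\circ$ leaves it in $\mathcal G$. Applying the gap inequality to $\mathbf 1_{\mathcal G}$ gives

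$$\tilde\rho(\mathcal G)\,\tilde\rho(\mathcal G^c)\le\frac2{\gamma_0}|V|M\,\tilde\rho(\mathcal G\setminus\mathcal G^\circ).$$

Suppose $b(\mathbf y)\le1/2$. Divide by $\tilde\rho(\mathcal G)$ and use $\tilde\rho(\cdot\mid\mathcal G)=\rho(\cdot\mid\mathcal G)$. This gives $\tilde\rho(\mathcal G^c)\le4|V|M\,b(\mathbf y)/\gamma_0$, and so

$$\|\tilde\rho-\rho\|_{\rm TV}\le\tilde\rho(\mathcal G^c)+\rho(\mathcal G^c)\le5|V|M\,b(\mathbf y)/\gamma_0 .$$

The final bound on the distance is trivial if $b(\mathbf y)>1/2$. By (13), its expectation is at most $\varepsilon/3$ when $M\ge K\log(2|V|/\varepsilon)$ and $K$ is large.

**The algorithm.** Run single-entry Gibbs sampling on $\tilde\rho$ from any population. Then, for exact tables, apply the repair whenever it is possible. Changing one entry changes $\tilde\rho$ by a bounded factor, so $\min\tilde\rho\ge e^{-O(|V|M)}$. By (F3), $O(|V|^2M^2)$ steps give error $\varepsilon/3$.

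The transition probabilities involve only elementary functions and $\log\Gamma$. They can be evaluated in polynomial time with total error $\varepsilon/3$. The repair cannot increase total variation distance, which completes the proof. $\square$

## 4 Computational Thresholds

Consider the antiferromagnetic Ising model on a graph of maximum degree at most $\Delta$, where $\Delta\ge3$:

$$p(\mathbf x)\propto\beta^{\#\{\text{edges }uv\,:\,x_u=x_v\}},\qquad\mathbf x\in\{0,1\}^V .$$

Fix a rational $\beta\in(0,1)$, and let $\beta_c=(\Delta-2)/\Delta$ be the tree uniqueness threshold. We use two known results.

- If $\beta>\beta_c$, then $\operatorname{gap}(p_h)$ is bounded below uniformly in the graph and the field $h$. This follows from the modified log-Sobolev inequality of Chen and Eldan [17, Corollary 56].
- If $\beta<\beta_c$, there is $c>0$ such that $Z$ cannot be approximated within a factor $e^{c|V|}$ on $\Delta$-regular graphs in randomized polynomial time, unless NP = RP (Sly and Sun [21]).

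Call a family of posteriors *hard* if sampling within total variation distance $\varepsilon$, in time polynomial in $|V|$ and $1/\varepsilon$, would imply NP = RP. Call counts *balanced* if $n_v(1)=\lfloor M/2\rfloor$ for all $v$.

**Theorem 3.** *There is $M_0=M_0(\beta,\Delta)$ such that the following hold.*

1. *If $\beta>\beta_c$ and $M\ge M_0$, the pair sampler has relaxation time $O(|V|M)$ for all observations of the form (1), with a constant depending on $\beta$ and $\Delta$.*
2. *If $\beta<\beta_c$, exact balanced counts are hard for each fixed $M\ge M_0$.*
3. *If $\beta<\sqrt{\beta_c}$, exact balanced counts are hard for $M=2$.*
4. *For every $\beta\in(0,1)$ and each fixed $M\ge M_0$, worst-case exact pair tables are hard. This holds even when the interaction graph is a matching and the observed pairs form disjoint paths.*

*Proof.* Part 1 follows from Theorem 1.

Let $W$ be the total unnormalized weight of the populations with balanced counts. For the empty graph, $W=\binom M{\lfloor M/2\rfloor}^{|V|}$. Adding an edge multiplies $W$ by the posterior mean of a function with values in $[\beta^M,1]$. For fixed $M$, a polynomial-time sampler therefore approximates $W$ within a factor of two.

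When $M=2$, the two individuals are complementary, so $W$ is the Ising partition function at $\beta^2$. This proves part 3.

For part 2, let $\mathbf s,\mathbf s'$ be the sums of two independent batches of $m=\lfloor M/2\rfloor$ individuals. By flip symmetry, $\mathbf s$ and $m\mathbf 1-\mathbf s'$ have the same law. They take at most $(m+1)^{|V|}$ values, so they coincide with probability at least $(m+1)^{-|V|}$. A leftover individual is all zeros with probability at least $(\beta^\Delta/2)^{|V|}$. Hence

$$0\le\log Z-\frac{\log W}{M}\le|V|\,\frac{\log\big(2(M+1)\beta^{-\Delta}\big)}{M}.$$

For large $M$, the right side is below $c|V|/2$. An estimate of $W$ thus approximates $Z$ within $e^{c|V|}$ on all large graphs.

For part 4, choose $d\ge3$ with $\beta<(d-2)/d$, and take a graph of maximum degree at most $d$. Replace each vertex by a path on $d$ variables, with constant potentials. Attach the original edges at that vertex to distinct variables of the path, so that the interacting pairs form a matching.

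On every path edge, observe the diagonal table with entries $\lceil M/2\rceil$ at $(0,0)$ and $\lfloor M/2\rfloor$ at $(1,1)$. Each individual must then be constant along each path. The posterior is that of the original graph with balanced counts, and part 2 applies with degree $d$. $\square$

For $\beta_c<\beta<\sqrt{\beta_c}$, one individual is easy, two are hard, and every sufficiently large population is easy again. The models in part 4 are products of blocks of at most two variables, so they satisfy the gap hypothesis of Theorem 2. Thus, unless NP = RP, the average over the data in that theorem cannot be replaced by a maximum.

**Concluding Remarks.** Our samplers store the individuals, so their running times are polynomial in $M$. We have not analyzed the long-step sampler of [1], whose moves cost the same at every population size. Dependence on $\log M$ alone is too much to expect for likelihoods on general graphs: estimating $p(\mathbf 0)^M$ within a factor of two determines $Z$ to relative error $O(1/M)$, and hence exactly when $M$ is exponentially large.

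We leave open the critical Ising case, zero potentials, and whether Theorem 2 holds for populations of constant size. For learning, it would also be useful to extend Theorem 2 to data generated by parameters far from those given to the algorithm. Theorem 1 has no such restriction.
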